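# Limits of γ-stationarity for discretized integer-valued Poisson control problems with random desired states

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the stationarity guarantees of proximal gradient methods can be improved for an integer-valued Poisson control problem on the unit square. The problem is discretized on a uniform mesh of width $h$, and the desired state is perturbed randomly at the nodes. We assume that the switching curve of the continuous problem is regular and has irrational slope almost everywhere. For uniform or Gaussian perturbations, the probability that some control satisfies the discrete maximum principle converges to the reciprocal of a Fredholm determinant, which lies strictly between zero and one. For Gaussian perturbations, the probability that a $\gamma_h$-stationary control exists has the same limit if and only if $h^2\gamma_h\to\infty$.

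## 1 Introduction

We consider the following optimal control problem: Minimize

$$\phi(u):=\frac12\|Su-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to } u(\omega)\in\mathbb Z \text{ for almost all }\omega\in\Omega. \tag{1}$$

Here, $\Omega=(0,1)^2$, $\alpha>0$, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $S$ is the solution operator of the Poisson equation with homogeneous Dirichlet conditions.

Kanzow and Wachsmuth [9] analyzed a non-monotone proximal gradient method for a class of problems containing (1). They showed that every feasible point of (1) is M-stationary. The informative notion is therefore $\gamma$-stationarity, that is, being a fixed point of the iteration with step-size $\gamma$. This condition becomes stronger as $\gamma$ grows. In the limit it is the Pontryagin maximum principle, which certifies global optimality for (1).

The experiments in [9] use two million cells, allow step-sizes up to $10^{12}$, and add an independent uniform random number to the desired state at each node. The paper ends by asking for better termination criteria. We determine which degree of stationarity is attainable at all for random problems of this type.

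Let $\gamma_h^*\in(0,\infty]$ be the largest $\gamma$ for which the discrete problem has a $\gamma$-stationary point. We impose a regularity condition on the switching curve of the continuous solution, see Assumption 1. It implies that this solution is $\gamma$-stationary for every $\gamma$. Nevertheless, for uniform or Gaussian nodal noise, Theorem 1 shows

$$\lim_{h\to0}\mathbb P(\gamma_h^*=\infty)=\frac1{\det(I+A)}\in(0,1).$$

Here, $A$ is an explicit trace class operator determined by the continuous solution. The limit does not depend on the noise level, and it can be arbitrarily small.

For Gaussian noise, Theorem 2 shows that in the remaining cases $\gamma_h^*$ is of order $h^{-2}$ and the integrality gap is of order $h^4$, both in probability. These bounds concern the existence of stationary points. Hence no choice of merit function, initial guess, or step-size rule can overcome them.

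It is classical that the maximum principle can fail for discretizations of non-convex problems, which led to the approximate maximum principle [10, Section 6.4]. The convex relaxation of (1) is a multi-bang problem [4], for which error estimates were proven in [3]. Upper bounds on the effect of rounding can be found in, e.g., [7]. Integrality gaps of integer linear programs with Gaussian matrices were studied in [1]. For continuous problems like (1), the method of [13] drives the residual of the maximum principle to zero. We are not aware of a previous result that gives the probability of solvability of the discrete maximum principle, or the step-size threshold for these random problems.

We use two finite-dimensional ideas from the literature on the lasso: the derivative of the fitted value is a projection [12], and the optimality system can be read as a change of variables [14]. Determinantal weights for bases of linear programs also appear in [6]. Our task is to pass to the limit $h\to0$. The control changes by one cell when the adjoint state moves by $O(h^2)$, while the noise moves the adjoint state by an amount of order $h$. We connect these two scales by the weak continuity of Jacobians and, for Theorem 2, by an estimate of the cells that are close to switching.

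## 2 The discrete problem and its convex relaxation

Let $J$ be the piecewise linear interpolant of $\frac\alpha2u^2$ at the integers, and let $\mathcal C:=\alpha(\mathbb Z+\frac12)$ be the set of its slopes. The monotone map $R:=(\partial J)^{-1}$ is given by

$$R(z)=\{n\}\ \text{ if } |z-\alpha n|<\tfrac\alpha2,\qquad R(z)=[n,n+1]\ \text{ if } z=\alpha(n+\tfrac12),\qquad n\in\mathbb Z .$$

The relaxed functional $\frac12\|Su-y_d\|^2+\int_\Omega J(u)\,d\omega$ has a unique minimizer $\bar u$, characterized by

$$\bar u\in R(\bar z)\ \text{ a.e.},\qquad \bar z:=S(y_d-S\bar u).$$

If $y_d$ is bounded, then $\bar z\in C^1(\bar\Omega)$ by odd reflection and elliptic regularity. The switching set $\Gamma:=\{\omega:\bar z(\omega)\in\mathcal C\}$ is a compact subset of $\Omega$.

**Assumption 1** Throughout Sections 2 and 3, we require:

- $y_d\in C^1(\bar\Omega)$ and $\Gamma\ne\emptyset$,
- $\nabla\bar z\neq0$ on $\Gamma$,
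- for every $l\in\mathbb Z^2\setminus\{0\}$, the set of points of $\Gamma$ at which $\nabla\bar z$ is parallel to $l$ has length zero.

The second condition is standard, see [3, Theorem 3.2]. It implies that $\bar u$ is integer-valued and is the unique solution of (1). The third condition holds if $\Gamma$ consists of closed analytic curves.

Let $G_\omega\in L^2(\Omega)$ be the Green's function, so that $(S\psi)(\omega)=\langle G_\omega,\psi\rangle$. Green's functions at distinct points of $\Omega$ are linearly independent. We define

$$\mu:=|\nabla\bar z|^{-1}\mathcal H^1|_\Gamma,\qquad A\psi:=\int_\Gamma\langle G_\omega,\psi\rangle\,G_\omega\,d\mu(\omega).$$

The operator $A$ on $L^2(\Omega)$ is nonzero, positive semidefinite, and of trace class. Fredholm's expansion [11, Chapter 3] reads

$$\det(I+A)=\sum_{k=0}^\infty q_k,\qquad q_k:=\frac1{k!}\int_{\Gamma^k}D(\omega)\,d\mu^k,\qquad D(\omega):=\det\big(\langle G_{\omega_i},G_{\omega_j}\rangle\big)_{i,j\le k}, \tag{2}$$

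where $q_0=1$ and $q_1>0$.

Let $1/h\in\mathbb N$. We divide $\Omega$ into squares of side $h$ and cut them along parallel diagonals. Each resulting cell $T$ has area $\nu:=h^2/2$ and centroid $\omega_T$. Let $U_h$ be the space of piecewise constant functions. Let $W_h$ be the space of continuous piecewise linear functions, with nodes $x_j$, nodal basis $\varphi_j$, and interpolation operator $I_h$. The Galerkin approximation of $S$ in $W_h\cap H^1_0(\Omega)$ is denoted by $S_h$.

Define $G^h_\omega\in W_h$ by $(S_h\psi)(\omega)=\langle G^h_\omega,\psi\rangle$, and set $G_T:=G^h_{\omega_T}$. Then $S_h1_T=\nu G_T$. The usual error and inverse estimates [2, Section 3.2] show that $S_h$ is uniformly bounded from $L^2(\Omega)$ to $W^{1,4}(\Omega)$, and that

$$\|(S_h-S)\psi\|\le Ch^2\|\psi\|,\qquad \|G^h_\omega-G_\omega\|\le Ch,\qquad \|G^h_\omega-G^h_{\omega'}\|\le C|\omega-\omega'|^{1/2}. \tag{3}$$

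Here and below, $C$ is independent of $h$. We put $\kappa:=\sup_{h,\omega}\|G^h_\omega\|<\infty$. In addition,

$$\|(S_h-S)\psi\|_\infty=o(h)\quad\text{for each fixed }\psi\in L^2(\Omega). \tag{4}$$

Indeed, the stiffness matrix is the five-point stencil, so the error is $O(h^2)$ for sine polynomials by the discrete comparison principle. Density and (3) then give (4). It follows that

$$\bar z_h:=S_h(I_hy_d-S_h\bar u)\quad\text{satisfies}\quad\|\bar z_h-\bar z\|_\infty=o(h). \tag{5}$$

For $\eta\in W_h$, we use the desired state $y_{d,h}:=I_hy_d+h\eta$ and define

$$\phi_h(u):=\frac12\|S_hu-y_{d,h}\|^2+\int_\Omega J(u)\,d\omega,\qquad z_T(u):=\langle G_T,y_{d,h}-S_hu\rangle .$$

The *discrete problem* is to minimize $\phi_h$ over the integer-valued functions in $U_h$. The *relaxed problem* is to minimize $\phi_h$ over $U_h$. The difference $\Delta_h\ge0$ of their optimal values is the *integrality gap*.

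The gradient of the tracking term in $U_h$ has the value $-z_T(u)$ on $T$. Hence, [9, Definition 2] takes the following form in $U_h$.

**Definition 1** Let $\gamma\in(0,\infty]$. An integer-valued $u\in U_h$ is $\gamma$-stationary if

$$|z_T(u)-\alpha u_T|\le\frac\alpha2+\frac1{2\gamma}\quad\text{for all }T. \tag{6}$$

For $\gamma=\infty$, we call (6) the discrete maximum principle.

The maximum principle says that $u_T\in R(z_T(u))$ for all $T$, i.e., that $u$ solves the relaxed problem. Multiplying by $u_T$ and summing shows that (6) has only finitely many integer solutions. Consequently, there is a largest $\gamma_h^*\in(0,\infty]$ for which (6) is solvable. It has a simple lower bound.

**Lemma 1** *For all $h$ and $\eta$, it holds $\gamma_h^*\ge2\kappa^{-2}h^{-2}$.*

*Proof* Let $u$ solve the discrete problem. The inequalities $\phi_h(u\pm1_T)\ge\phi_h(u)$ give $|z_T(u)-\alpha u_T|\le\frac\alpha2+\frac\nu2\|G_T\|^2$. □

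We now rescale the relaxed problem. Define $Z_T(w):=\bar z_h(\omega_T)+h\langle G_T,w\rangle$. Then $u$ is a relaxed solution if and only if

$$u_T\in R(Z_T(w))\ \text{ for all }T,\qquad\text{where}\quad Y:=h^{-1}S_h(u-\bar u),\quad w:=\eta-Y. \tag{7}$$

In this case $Z_T(w)=z_T(u)$. We call $T$ *tied* if $Z_T(w)\in\mathcal C$.

**Lemma 2** *The functions $Y=Y(\eta)$ and $w=w(\eta)$, and hence the set $\mathcal F(\eta)$ of tied cells, are determined by $\eta$. The map $Y$ is non-expansive. For almost all $\eta\in W_h$, the following claims hold:*

1. *$Y$ is differentiable at $\eta$, and its derivative is the orthogonal projection $P(\eta)$ onto $\operatorname{span}\{G_T:T\in\mathcal F(\eta)\}$.*
2. *$\gamma_h^*=\infty$ if and only if $\mathcal F(\eta)=\emptyset$.*

*Proof* For two solutions of (7), monotonicity of $R$ gives $\langle Y-Y',w-w'\rangle\ge0$. Thus $\|Y-Y'\|^2+\|w-w'\|^2\le\|\eta-\eta'\|^2$.

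Partition $W_h$ into the countably many maximal sets $O$ on which all the sets $R(Z_T(w))$ are constant. Fix $O$, and let $N$ be the span of the $G_T$ of its tied cells. Then $O$ is convex and relatively open in an affine space parallel to $N^\perp$. The corresponding values of $Y$ form a polytope $K$ whose affine hull is parallel to $N$. By (7), $w(\eta)\in O$ if and only if $\eta\in O+K$. This convex set has a null boundary, and $Y$ is affine on it with linear part the projection onto $N$. This proves the first claim.

If no cell is tied, the relaxed solution is integer-valued. If $T$ is tied, then $z_T(u)\neq0$, so that $G_T\ne0$ and $O$ has positive codimension. Integer-valued controls yield only finitely many points of $K$. Hence they occur only for a null set of $\eta\in O+K$. □

The next result describes how the cells are distributed around $\Gamma$. For $c\in\mathcal C$, set $b(T,c):=(c-\bar z_h(\omega_T))/h$, and define

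$$m_h:=\frac\nu h\sum_T\sum_{c\in\mathcal C}\delta_{(\omega_T,\,b(T,c))}.$$

**Lemma 3** *As $h\to0$, the following claims hold:*

1. *$m_h\to\mu\otimes db$ vaguely on $\bar\Omega\times\mathbb R$.*
2. *Let $\zeta_h\to\zeta$ in $C(\bar\Omega)$, and let $u_h\in U_h$ satisfy $u_{h,T}\in R((\bar z_h+h\zeta_h)(\omega_T))$ for all $T$. Then $(u_h-\bar u)/h$ is bounded in $L^1(\Omega)$ and converges weak-star to the measure $\zeta\mu$. Moreover,*
$$h^{-1}S_h(u_h-\bar u)\to\int_\Gamma\zeta(\omega)G_\omega\,d\mu\quad\text{in }L^2(\Omega).$$

*Proof* Only finitely many $c\in\mathcal C$ contribute. Fix one of them, and let $\mu_c$ be the restriction of $\mu$ to $\{\bar z=c\}$. Let $\pi_h$ be the image of $h^{-1}d\omega$ under

$$\omega\mapsto(\omega,b,\vartheta):=\big(\omega,\ (c-\bar z(\omega))/h,\ \omega/h \bmod\mathbb Z^2\big).$$

We first show $\pi_h\to\mu_c\otimes db\otimes d\vartheta$ vaguely. It suffices to test with $\chi(\omega)\psi(b)e^{2\pi i\,l\cdot\vartheta}$, where $\chi\in C(\bar\Omega)$, $\psi\in C_c(\mathbb R)$, and $l\in\mathbb Z^2$. For $l=0$, the claim follows from the coarea formula.

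Let $l\ne0$. By the case $l=0$ and Assumption 1, a small neighborhood of the points of $\Gamma$ with $\nabla\bar z\parallel l$ contributes arbitrarily little. After a partition of unity, we may therefore assume that $\omega\mapsto(c-\bar z(\omega),l\cdot\omega)$ is a diffeomorphism near the support of $\chi$. The integral becomes

$$\iint\tilde\chi(hb,x)\psi(b)e^{2\pi ix/h}\,dx\,db$$

with $\tilde\chi\in C_c(\mathbb R^2)$. It tends to zero by the Riemann–Lebesgue lemma. The convergence of $\pi_h$ extends to bounded, compactly supported functions that are continuous almost everywhere for the limit measure.

For $\omega\in T$, we have $\omega_T=\omega+h\beta(\vartheta)$, where $\beta$ is bounded, piecewise affine, and has mean zero. By (5),

$$b(T,c)=b-\nabla\bar z(\omega)\cdot\beta(\vartheta)+o(1)$$

uniformly. The first claim now follows from the translation invariance of $db$.

Let $H$ be the Heaviside function, with any value in $[0,1]$ at zero. The contribution of the level $c$ to $u_h-\bar u$ is

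$$H\big(\zeta(\omega)+\nabla\bar z(\omega)\cdot\beta(\vartheta)-b+o(1)\big)-H(-b).$$

It vanishes for $|b|>C$, which gives the $L^1$-bound. We bound it from above and below by replacing $o(1)$ with $\pm\varepsilon$, and then let $h\to0$ and $\varepsilon\to0$. Since $\int(H(x-b)-H(-b))\,db=x$ and $\beta$ has mean zero, the weak-star limit is $\zeta\mu_c$.

Finally, $S_h(u_h-\bar u)=\int_\Omega G^h_\omega\,(u_h-\bar u)(\omega)\,d\omega$, and $G^h\to G$ in $C(\bar\Omega;L^2(\Omega))$. Approximating $G$ uniformly by maps with finite-dimensional range gives the strong convergence. □

**Lemma 4** *Let $\eta_h\in W_h$ satisfy $S_h\eta_h\to\zeta$ in $C(\bar\Omega)$. Then*

$$Y(\eta_h)\to(I+A)^{-1}\int_\Gamma\zeta(\omega)G_\omega\,d\mu\quad\text{in }L^2(\Omega).$$

*Proof* Write $Y_h:=Y(\eta_h)$. Choose $\tilde u_T\in R(Z_T(\eta_h))$. Then $\tilde Y_h:=h^{-1}S_h(\tilde u-\bar u)$ is bounded by Lemma 3. Monotonicity of $R$ gives $\langle Y_h-\tilde Y_h,Y_h\rangle\le0$, so $Y_h$ is bounded as well.

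Along a subsequence with $Y_h\rightharpoonup Y_0$, we have $S_hY_h\to SY_0$ uniformly. Lemma 3, applied with $\zeta_h=S_h(\eta_h-Y_h)$, shows that the convergence is strong and that $Y_0=\int_\Gamma\zeta G_\omega\,d\mu-AY_0$. This determines $Y_0$. □

## 3 Application to random desired states

In this section, we take

$$h\eta=\sum_j\xi_j\varphi_j,$$

where the $\xi_j$ are independent. For a fixed $s>0$, they are either all uniformly distributed on $[-s,s]$ (*uniform noise*) or all $N(0,s^2)$-distributed (*Gaussian noise*). The perturbation in [9] is uniform noise with $s=\frac12$, after its mean is absorbed into $y_d$.

On $W_h$, we also use the inner product $(v,v')_h:=h^2\sum_jv(x_j)v'(x_j)$. Its norm satisfies $\|v\|\le|v|_h\le C\|v\|$. Define $M_h:L^2(\Omega)\to W_h$ by $(M_h\psi,v)_h=\langle\psi,v\rangle$ for all $v\in W_h$. Then

$$C^{-1}\|v\|\le|M_hv|_h\le\|v\|\quad\text{for } v\in W_h. \tag{8}$$

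If $v_h\in W_h$ converges to $v$ in $L^2(\Omega)$, then

$$|v_h|_h\to\|v\|,\qquad|M_hv_h-v_h|_h^2\le|v_h|_h^2-\|v_h\|^2\to0. \tag{9}$$

The first limit is clear for interpolants of continuous functions and follows in general by density.

By the Marcinkiewicz–Zygmund inequality and (8), $\mathbb E|\langle\eta,v\rangle|^8\le C\|v\|^8$ for $v\in W_h$. Together with (3), this gives

$$\mathbb E|S_h\eta(\omega)-S_h\eta(\omega')|^8\le C|\omega-\omega'|^4 .$$

Since $S_h\eta$ vanishes on $\partial\Omega$, it is tight in $C(\bar\Omega)$ by Kolmogorov's criterion [8]. This argument applies to all independent centered nodal values with uniformly bounded eighth moments.

### 3.1 The maximum principle

**Theorem 1** *Let Assumption 1 be satisfied, and let the noise be uniform or Gaussian. Then*

$$\lim_{h\to0}\mathbb P(\gamma_h^*=\infty)=\frac1{\det(I+A)}.$$

By Lemma 2, the indicator function of this event is almost surely $\det(I-P(\eta))$, which is the Jacobian of $\eta\mapsto w(\eta)$. Lemma 4 describes this map only to leading order. This is sufficient because Jacobians are weakly continuous [5, Chapter 8]: if $Q\subset\mathbb R^m$ is a cube and $\Psi_h\to\Psi$ weak-star in $W^{1,\infty}(Q;\mathbb R^m)$, then $\int_Q\det\Psi_h'\to\int_Q\det\Psi'$.

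*Proof (of Theorem 1)* Let $(\psi_l)$ be the orthonormal sine basis of $L^2(\Omega)$. Let $\Pi$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_m$. Put

$$B:=(I+A)^{-1}A,\qquad X_m(\eta):=\det(I-\Pi P(\eta)\Pi)\in[0,1].$$

We first prove that, for fixed $m$,

$$\lim_{h\to0}\mathbb EX_m(\eta)=\det(I-\Pi B\Pi). \tag{10}$$

*Step 1: Moving the noise.* Fix $\varepsilon,\delta\in(0,1)$. For uniform noise, choose $\varrho\in C_c^\infty((-s,s))$ with

$$0\le\varrho\le2,\qquad\mathbb E\varrho(\xi_j)=1,\qquad\mathbb E(\varrho(\xi_j)-1)^2\le\varepsilon^2.$$

For Gaussian noise, take $\varrho\equiv1$. Define

$$\psi_l^h:=\sum_j\psi_l(x_j)\varrho(\xi_j)\varphi_j,\qquad\eta^\sigma:=\eta+\sum_{l=1}^m\sigma_l\psi_l^h,\qquad\sigma\in Q:=(0,\delta)^m.$$

Then $\|\psi^h_l\|_\infty\le4$ and $\limsup_h\mathbb E\|\psi_l^h-\psi_l\|^2\le\varepsilon^2$. The tightness argument above applies to $h^{-1}S_h(\psi^h_l-I_h\psi_l)$. Hence $S_h\psi^h_l\to S\psi_l$ uniformly, in probability.

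The nodal values of $h\eta^\sigma$ are $\xi_j+a_j\varrho(\xi_j)$, with deterministic $|a_j|\le C_m\delta h$. For uniform noise and small $h$, the map $x\mapsto x+a_j\varrho(x)$ is a diffeomorphism of $[-s,s]$ with derivative $1+O(a_j)$. The $\chi^2$-divergence of the new nodal law from the old one is therefore $O(a_j^2)$. The same bound holds for a Gaussian shift. By independence and $\sum_ja_j^2\le C_m\delta^2$, the laws of $\eta^\sigma$ and $\eta$ have total variation distance at most $C_{m,\varrho}\,\delta$. Both laws are absolutely continuous.

*Step 2: The Jacobian.* Define

$$\Psi_h(\sigma):=\sigma-\big(\langle\psi_l,Y(\eta^\sigma)-Y(\eta)\rangle\big)_{l\le m}.$$

By Lemma 2, these maps have a common deterministic Lipschitz constant. Consider a sequence of realizations along which $S_h\eta$ converges and $S_h\psi^h_l\to S\psi_l$ in $C(\bar\Omega)$. Lemma 4 gives

$$Y(\eta^\sigma)-Y(\eta)\to B\sum_l\sigma_l\psi_l .$$

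Thus $\Psi_h$ converges weak-star in $W^{1,\infty}$ to a linear map, and

$$\delta^{-m}\int_Q\det\Psi_h'\,d\sigma\to\det(I-\Pi B\Pi).$$

By tightness and a subsequence argument, this convergence holds in probability. Since the left-hand side is bounded, its expectation converges too.

By Lemma 2 and Fubini's theorem, almost surely and for almost all $\sigma$,

$$\Psi_h'(\sigma)=\big(\delta_{lk}-\langle\psi_l,P(\eta^\sigma)\psi_k^h\rangle\big)_{l,k\le m}.$$

Replacing $\psi_k^h$ by $\psi_k$ changes the expected determinant by at most $C_m\varepsilon+o(1)$ and produces $\mathbb EX_m(\eta^\sigma)$. By Step 1, this differs from $\mathbb EX_m(\eta)$ by at most $C_{m,\varrho}\,\delta$. We obtain (10) by letting $h\to0$, then $\delta\to0$, and then $\varepsilon\to0$.

*Step 3: The limit $m\to\infty$.* If $\mathcal F(\eta)=\emptyset$, then $X_m(\eta)=1$. If $T\in\mathcal F(\eta)$, the largest eigenvalue of $\Pi P\Pi$ equals that of $P\Pi P$, which is at least $\|\Pi G_T\|^2/\|G_T\|^2$. Hence

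$$X_m(\eta)\le\|(I-\Pi)G_T\|^2/\|G_T\|^2 .$$

By tightness and Lemma 4, $\|S_hw(\eta)\|_\infty$ is bounded in probability. So the maximal distance of the tied cells from $\Gamma$ tends to zero in probability. It follows that

$$\limsup_{h\to0}\big|\mathbb P(\mathcal F(\eta)=\emptyset)-\det(I-\Pi B\Pi)\big|\le\max_{\omega\in\Gamma}\frac{\|(I-\Pi)G_\omega\|^2}{\|G_\omega\|^2}.$$

The right-hand side tends to zero as $m\to\infty$ by Dini's theorem. Since $B$ is of trace class, $\det(I-\Pi B\Pi)\to\det(I-B)=1/\det(I+A)$. Lemma 2 finishes the proof. □

### 3.2 Fractional cells for Gaussian noise

Theorem 1 leaves open how large $\gamma_h^*$ is when it is finite. To answer this, we need finer information on the cells that are tied or nearly tied. For the rest of Section 3, the noise is Gaussian. Then $\eta$ has a density $p$ proportional to $\exp(-|\eta|_h^2/(2s^2))$.

A *configuration* is a tuple $F=((T_1,c_1),\dots,(T_k,c_k))$, $k\ge0$, with $c_i\in\mathcal C$ and linearly independent $G_{T_i}$. We write $T\in F$ if $T$ is one of its cells, and we use the following notation:

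- $D_F$ is the Gram determinant of the $G_{T_i}$.
- $L_F:=\{w\in W_h:\langle G_{T_i},w\rangle=b(T_i,c_i)\text{ for all }i\}$, and $L_F'\subset L_F$ is the subset on which no other cell is tied.
- $p_F$ is the density of $(\langle G_{T_i},\eta\rangle)_i$ at the point $(b(T_i,c_i))_i$.
- $\mathbb P_F$ is the law of $\eta$ conditioned on $L_F$. We denote its samples by $w$.

For $k=0$, we have $D_F=p_F=1$ and there is no conditioning. For $k\ge1$, we set $r_T:=\min_i|\omega_T-\omega_{T_i}|$.

A sequence of configurations, with $h\to0$ and fixed $k$, is called *convergent* if $(\omega_{T_i},b(T_i,c_i))\to(\omega_i,b_i)$ with distinct $\omega_i$. Then $\omega_i\in\Gamma$, and the Gram matrices converge to a positive definite matrix. Constants may depend on the sequence.

Let $\zeta$ be the centered continuous Gaussian field with covariance $s^2\langle G_\omega,G_{\omega'}\rangle$.

**Lemma 5** *Along a convergent sequence of configurations, the following claims hold under $\mathbb P_F$:*

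1. *The fields $\zeta_h:=S_hw$ and $\tilde\zeta_h(\omega):=(w,G^h_\omega)_h$ converge jointly in law in $C(\bar\Omega)^2$ to $(\zeta,\zeta)$, conditioned on $\zeta(\omega_i)=b_i$ for all $i$.*
2. *$\mathbb P_F(L_F')\to1$.*
3. *Let $k\ge1$, let $0<\lambda=\lambda_h\to0$, and put*
$$\mathcal N:=\{T\notin F:\operatorname{dist}(Z_T(w),\mathcal C)\le(\kappa+1)\lambda\nu\}.$$
*Then, with probability tending to one,*
$$\sum_{T\in\mathcal N}r_T^{1/2}\le\lambda^{5/4}. \tag{11}$$

*Proof* Without conditioning, both fields are tight by (3) and Kolmogorov's criterion. By (9) and equicontinuity, their covariances and cross-covariances converge uniformly to the covariance of $\zeta$. Conditioning adds the Gaussian regression term, which is linear in $(b(T_i,c_i)-\zeta_h(\omega_{T_i}))_i$ with uniformly convergent coefficients. This proves the first claim.

For the other claims, we may thus restrict to the event $\|\zeta_h\|_\infty\le\ell$, with $\ell$ large and fixed. For small $h$, all tied cells and all cells of $\mathcal N$ then belong to

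$$\mathcal L:=\{T:\operatorname{dist}(\bar z_h(\omega_T),\mathcal C)\le(\ell+1)h\},$$

and only one level $c$ is relevant for each of them. These cells lie within distance $Ch$ of $\Gamma$. If $k=0$, then $Z_T(w)$ has positive variance for $T\in\mathcal L$, which gives the second claim.

Let $k\ge1$. We show that

$$\operatorname{dist}\big(G_T,\operatorname{span}\{G_{T_1},\dots,G_{T_k}\}\big)\ge C^{-1}r_T\quad\text{for }T\in\mathcal L\setminus F. \tag{12}$$

If $r_T$ is at least a fixed $r_0>0$, this follows from (3), compactness, and the linear independence of Green's functions.

For $r_T<r_0$, fix functions $\chi_i\in C_c^\infty(\Omega)$ with disjoint supports and $\chi_i=1$ near $\omega_i$, and take $r_0$ small. Let $T_i$ be the cell of $F$ nearest to $T$. Define

$$\chi(\omega):=\chi_i(\omega)\,(\omega-\omega_{T_i})\cdot\frac{\omega_T-\omega_{T_i}}{r_T},\qquad\psi:=-\Delta\chi .$$

These functions $\psi$ stay in a bounded subset of a fixed finite-dimensional space. By (4), $\langle G_T,\psi\rangle=r_T+o(h)$ and $\langle G_{T_j},\psi\rangle=o(h)$ for all $j$, uniformly in $T$. The projection of $G_T$ onto the span in (12) has bounded coefficients, and $r_T\ge h/3$. Testing the projection error with $\psi$ proves (12).

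By (8) and (12), the conditional standard deviation of $Z_T(w)$ is at least $C^{-1}hr_T$. This gives the second claim, as well as

$$\mathbb P_F(T\in\mathcal N,\ \|\zeta_h\|_\infty\le\ell)\le C\lambda h/r_T .$$

Since $\Gamma$ is a compact $C^1$-curve, at most $Cr/h$ cells of $\mathcal L\setminus F$ satisfy $r_T\le r$. We sum over dyadic values of $r$. On the event $\|\zeta_h\|_\infty\le\ell$, the expected number of $T\in\mathcal N$ with $r_T>\lambda$ is at most $C\lambda\log(2/\lambda)$. The expected sum of $r_T^{1/2}$ over the other cells of $\mathcal N$ is at most $C\lambda^{3/2}$. Markov's inequality yields (11). □

For $w\in L_F'$ and $t\in(0,1)^k$, define $u(w,t)\in U_h$ by

$$u_{T_i}:=c_i/\alpha-\tfrac12+t_i,\qquad u_T\in R(Z_T(w))\ \text{ for }T\notin F.$$

By (7), it solves the relaxed problem for the datum

$$\Xi_F(w,t):=w+h^{-1}S_h(u(w,t)-\bar u).$$

Let $\mathcal G_k$ be the union of the images of the maps $\Xi_F$ over all configurations of length $k$. The events $\mathcal G_k$ are disjoint. On $\mathcal G_k$, the relaxed solution is unique and is fractional on exactly $k$ cells, with fractional parts $t_i$.

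**Lemma 6** *For Gaussian noise, the following claims hold:*

1. *For every continuous symmetric function $\chi$ on $(\bar\Omega\times[0,1])^k$,*
$$\mathbb E\big[1_{\mathcal G_k}\,\chi((\omega_{T_i},t_i)_i)\big]\to\frac1{k!\det(I+A)}\int_{\Gamma^k}\int_{(0,1)^k}\chi\,D(\omega)\,dt\,d\mu^k. \tag{13}$$
2. *Let $\mathcal A_h\subset W_h$ be measurable. Suppose that*
$$\mathbb P_F\big(w\in L_F',\ \Xi_F(w,t)\in\mathcal A_h\big)\to1$$
*for every $k\geq0$, every convergent sequence of configurations of length $k$, and every $t\in(0,1)^k$. Then $\mathbb P(\eta\in\mathcal A_h)\to1$.*

*Proof* Let $\chi\ge0$, and let $\mathcal A_h$ be as in the second claim. By Lemma 5, the choice $\mathcal A_h=W_h$ is allowed.

The map $\Xi_F$ is injective by Lemma 2 and linear independence. It is locally affine, with Jacobian $(\nu/h)^kD_F^{1/2}$ for the $L^2$-inner product. The measure with density $p$ with respect to surface measure on $L_F$ equals $D_F^{1/2}p_F\,\mathbb P_F$. Writing $Y=\Xi_F(w,t)-w$, we also have

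$$p(w+Y)=p(w)e^{-\Lambda_F},\qquad\Lambda_F:=s^{-2}\big((w,Y)_h+\tfrac12|Y|_h^2\big).$$

A change of variables, as in [14], gives

$$\mathbb E[1_{\mathcal G_k\cap\mathcal A_h}\chi]=\frac1{k!}\sum_F\Big(\frac\nu h\Big)^kD_F\,p_F\int_{(0,1)^k}\chi\ \mathbb E_F\big[1_{\{w\in L_F',\ \Xi_F\in\mathcal A_h\}}\,e^{-\Lambda_F}\big]\,dt. \tag{14}$$

Note that $(w,Y)_h=h^{-1}\int_\Omega\tilde\zeta_h\,(u-\bar u)\,d\omega$. Along a convergent sequence, Lemma 3, Lemma 5, and (9) therefore show that $\Lambda_F$ converges in law to

$$\Lambda:=s^{-2}\Big(\int_\Gamma\zeta^2\,d\mu+\frac12\Big\|\int_\Gamma\zeta G_\omega\,d\mu\Big\|^2\Big),$$

conditioned on $\zeta(\omega_i)=b_i$. Let $p_\omega$ be the density of $(\zeta(\omega_i))_i$. By Fatou's lemma, the lower limit of the coefficient of $(\nu/h)^k$ in the sum in (14) is at least

$$D(\omega)\,p_\omega(b)\ \mathbb E\big[e^{-\Lambda}\,\big|\,\zeta(\omega_i)=b_i\text{ for all }i\big]\int_{(0,1)^k}\chi\,dt .$$

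This function is continuous on the set of $(\omega,b)\in(\Omega\times\mathbb R)^k$ with distinct $\omega_i$. Since the sequence was arbitrary, the lower bound holds up to $o(1)$ uniformly on compact subsets of that set.

The sum in (14) is an integral with respect to $m_h^k$. We insert a compactly supported cut-off function, apply Lemma 3, and remove the cut-off by monotone convergence. Integration over $b$ removes the conditioning, and we get

$$\liminf_{h\to0}\mathbb E[1_{\mathcal G_k\cap\mathcal A_h}\chi]\ge\frac{\mathbb Ee^{-\Lambda}}{k!}\int_{\Gamma^k}\int_{(0,1)^k}\chi\,D(\omega)\,dt\,d\mu^k. \tag{15}$$

Let $(v_l)$ be an orthonormal eigenbasis of $A$, with eigenvalues $a_l$. We can represent $\zeta=s\sum_lN_l\,Sv_l$ with independent standard normal variables $N_l$. Then $\Lambda=\sum_l(a_l+a_l^2/2)N_l^2$, and

$$\mathbb Ee^{-\Lambda}=\prod_l(1+2a_l+a_l^2)^{-1/2}=\frac1{\det(I+A)} .$$

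For $\chi=1$, the right-hand sides of (15) thus sum to one over $k$, by (2). Since the $\mathcal G_k$ are disjoint, it follows that $\mathbb P(\eta\in\mathcal A_h)\to1$ and $\mathbb P(\mathcal G_k)\to q_k/\det(I+A)$. Applying (15) to $\|\chi\|_\infty\pm\chi$ gives (13) for general $\chi$. □

### 3.3 The step-size threshold

**Theorem 2** *Let Assumption 1 be satisfied, and let the noise be Gaussian. Let $(\gamma_h)$ and $(\epsilon_h)$ be sequences of positive numbers. Then the following claims hold:*

1. *The probability that a $\gamma_h$-stationary control exists converges to $1/\det(I+A)$ if and only if $h^2\gamma_h\to\infty$.*
2. *$\mathbb P(\Delta_h\le\epsilon_h)\to1/\det(I+A)$ if and only if $h^{-4}\epsilon_h\to0$.*

The difficulty is that integer changes on many nearly tied cells might compensate for the rounding of one fractional cell. This is excluded by (11).

*Proof (of Theorem 2)* Let $0<\lambda=\lambda_h\to0$. We will show that

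$$\mathcal A_h:=\mathcal G_0\cup\big\{\gamma_h^*<h^{-2}\lambda^{-2}\ \text{ and }\ \Delta_h>\tfrac12\nu^2\lambda^2\big\}$$

has probability tending to one. On $\mathcal G_0$, we have $\gamma_h^*=\infty$ and $\Delta_h=0$, and $\mathbb P(\mathcal G_0)\to1/\det(I+A)$. Since $\lambda_h$ is arbitrary, this will prove sufficiency in both claims.

We verify the hypothesis of Lemma 6. For $k=0$ it follows from Lemma 5. So fix a convergent sequence of configurations with $k\ge1$, and fix $t\in(0,1)^k$. By Lemma 5, it is enough to show $\Xi_F(w,t)\in\mathcal A_h$ for small $h$ and all $w\in L_F'$ satisfying (11). Write $u^*:=u(w,t)$ and $z_T^*:=Z_T(w)$.

*Step 1: Small changes do not produce integer controls.* For $d\in U_h$, put $v:=\sum_Td_TG_T=\nu^{-1}S_hd$. We call $d$ *small* if

$$d_T=0\ \text{ for }T\notin F\cup\mathcal N,\qquad|d_T|\le1\ \text{ for all }T,\qquad\|v\|\le\lambda .$$

Assign each cell of $F\cup\mathcal N$ to a nearest $T_i$, and let $\Sigma_i$ be the sum of $d_T$ over the $i$-th group. If $d$ is small, then (3), (11), and the uniform definiteness of the Gram matrix give

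$$\Big\|v-\sum_i\Sigma_iG_{T_i}\Big\|\le C\lambda^{5/4},\qquad|\Sigma_i|\le C\lambda. \tag{16}$$

If $u^*+d$ were integer-valued, we would have $t_i+\Sigma_i\in\mathbb Z$. For small $h$, this contradicts (16).

*Step 2: The integrality gap.* Let $u=u^*+d$ be integer-valued. Then

$$\phi_h(u)-\phi_h(u^*)=\frac{\nu^2}2\|v\|^2+\nu\sum_T\big(J(u_T)-J(u_T^*)-z_T^*d_T\big). \tag{17}$$

Each term of the sum is at least $|d_T|\operatorname{dist}(z_T^*,\mathcal C)$, and it is at least $\alpha$ if $|d_T|>1$. Moreover, $d_T$ is an integer for $T\notin F$. Hence, if (17) were at most $\frac12\nu^2\lambda^2$, then $d$ would be small. By Step 1, $\Delta_h>\frac12\nu^2\lambda^2$.

*Step 3: Stationary points.* Suppose that $u$ is $\gamma$-stationary for $\gamma=h^{-2}\lambda^{-2}$. By (6), there is $e\in U_h$ with

$$u_T\in R(z_T(u)+\nu e_T),\qquad|e_T|\le\lambda^2 .$$

For $\tau\in[0,1]$, let $u^\tau$ minimize $\phi_h-\tau\nu\langle e,\cdot\rangle$ over $U_h$. We can take $u^0=u^*$ and $u^1=u$. Put $d^\tau:=u^\tau-u^*$ and $v^\tau:=\nu^{-1}S_hd^\tau$. The optimality condition reads

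$$u_T^\tau\in R\big(z_T^*+\nu(\tau e_T-\langle G_T,v^\tau\rangle)\big). \tag{18}$$

Monotonicity of $R$ gives $\|v^\tau-v^{\tau'}\|^2\le(\tau-\tau')\sum_Te_T(u^\tau_T-u_T^{\tau'})$. For fixed $h$, the $u^\tau$ are bounded by coercivity. Thus $\tau\mapsto v^\tau$ is continuous.

Consider any $\tau$ with $\|v^\tau\|\le\lambda$. The argument of $R$ in (18) differs from $z_T^*$ by at most $(\kappa+1)\lambda\nu<\alpha/2$. Hence $d^\tau$ is small. Monotonicity also yields

$$\operatorname{sign}(d_T^\tau)\,\langle G_T,v^\tau\rangle\le\lambda^2\quad\text{for all }T.$$

If $\Sigma_i\ne0$, the $i$-th group contains a cell $T$ for which $d_T^\tau$ has the sign of $\Sigma_i$. For this cell, $\|G_T-G_{T_i}\|\le C\lambda^{5/4}$ by (3) and (11). Therefore $\operatorname{sign}(\Sigma_i)\langle G_{T_i},v^\tau\rangle\le C\lambda^2$. Using (16), we obtain

$$\|v^\tau\|^2\le\sum_i\Sigma_i\langle G_{T_i},v^\tau\rangle+C\lambda^{9/4}\le C\lambda^3+C\lambda^{9/4}<\lambda^2$$

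for small $h$. So $\|v^\tau\|$ never equals $\lambda$. Since $v^0=0$, continuity gives $\|v^1\|<\lambda$, and $d^1$ is small. This contradicts Step 1. Hence $\gamma_h^*<h^{-2}\lambda^{-2}$, and sufficiency is proven.

*Step 4: Necessity.* Let $\delta\in(0,1)$. By (13), the probability of $\mathcal G_1\cap\{t_1<\delta\}$ converges to $\delta q_1/\det(I+A)>0$. On this event, round the fractional cell down. Every $z_T$ changes by at most $\nu\kappa^2\delta$, and the sum in (17) vanishes. Thus

$$\gamma_h^*\ge\frac1{\kappa^2\delta h^2},\qquad\Delta_h\le\frac12\nu^2\kappa^2\delta^2 .$$

Suppose that, along a subsequence, $h^2\gamma_h$ is bounded, or $h^{-4}\epsilon_h$ is bounded away from zero. For sufficiently small fixed $\delta$, the respective probability then has lower limit at least $(1+\delta q_1)/\det(I+A)$ along this subsequence. □

We end this section with two consequences for algorithms and one open point.

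*Remark 1* Apply [9, Algorithm 1] in $U_h$ with termination tolerance zero. If it stops, its output is stationary for the last trial step-size. Otherwise, the differences of the iterates tend to zero by [9, Lemma 2], so the iterates are eventually constant. In both cases, the final step-sizes are at most $\gamma_h^*$. Let $h^2\gamma_h\to\infty$. For Gaussian noise, with probability tending to $1-1/\det(I+A)$, no run can then stop or settle at a step-size $\gamma_h$ or larger, however large $\gamma_{\max}$ is chosen. By Lemma 1, stationary points for step-sizes up to $2\kappa^{-2}h^{-2}$ always exist.

*Remark 2* A natural termination criterion is the residual of the maximum principle, compare [13]:

$$\rho(u):=\nu\sum_T\Big(\frac\alpha2u_T^2-z_T(u)u_T-\min_{n\in\mathbb Z}\big(\frac\alpha2n^2-z_T(u)n\big)\Big).$$

Convexity gives $\rho(u)\ge\phi_h(u)-\min_{U_h}\phi_h\ge\Delta_h$ for integer-valued $u$. For both types of noise, the test $\rho(u)=0$ is impossible to satisfy with limiting probability $1-1/\det(I+A)$. For Gaussian noise, the same is true of every test $\rho(u)\le\epsilon_h$ with $\epsilon_h=o(h^4)$.

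*Remark 3* The proof of Theorem 2 relies on the Gaussian density in (14). We have not proven Theorem 2 for uniform noise.

## 4 An example

We have not verified Assumption 1 for the particular desired state of [9]. The following example shows that the assumption can be satisfied for every $\alpha$, and that the obstruction can be substantial. For $\omega=(\omega^1,\omega^2)$, set

$$\bar z(\omega):=\alpha\sin(\pi\omega^1)\sin(\pi\omega^2),\qquad\bar u:=1_{\{\bar z>\alpha/2\}},\qquad y_d:=2\pi^2\bar z+S\bar u .$$

Then $y_d\in C^1(\bar\Omega)$, $\bar z=S(y_d-S\bar u)$, and $\bar u\in R(\bar z)$. The switching set $\Gamma=\{\bar z=\alpha/2\}$ is a closed analytic curve on which $\nabla\bar z\ne0$. So Assumption 1 holds.

The curve does not depend on $\alpha$, and hence $A=\alpha^{-1}A_1$ with a fixed operator $A_1\ne0$. As $\alpha$ ranges over $(0,\infty)$, the limit $1/\det(I+\alpha^{-1}A_1)$ takes every value in $(0,1)$. It tends to zero as $\alpha\to0$.

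Finally, let $\alpha=10^{-3}$, as in [9]. The curve passes through the four points $(\frac12\pm\frac13,\frac12)$ and $(\frac12,\frac12\pm\frac13)$, so its length is at least $4\sqrt2/3$. Moreover, $|\nabla\bar z|\le\pi\alpha$. The function $\psi:=2\bar z/\alpha$ has norm one and satisfies $S\psi=1/(2\pi^2)$ on $\Gamma$. Therefore

$$\det(I+A)\ge1+\langle\psi,A\psi\rangle\ge1+\frac{\sqrt2}{3\pi^5\alpha}>\frac52 .$$

The continuous problem has a unique solution, which satisfies the maximum principle. Yet on every sufficiently fine mesh, with uniform or Gaussian noise, the probability that no control satisfies the discrete maximum principle exceeds $0.6$.
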